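\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{criterion}{Criterion}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof and a Correction of the\\ Observability Criterion for Coupled Power Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smart meter readings from two time instants can reveal the state of a distribution grid if the non-metered loads stay constant. A theorem of Bhela, Kekatos, and Veeramachaneni states that the Jacobian of this coupled power flow (CPF) problem is generically invertible if and only if vertex-disjoint paths join the non-metered buses to metered ones. This work proves the ``if'' part in a few lines, for radial and meshed grids alike, by writing down one term of the determinant. The ``only if'' part is shown to be false on a five-bus feeder. The equivalence is then restored in two ways. Generic invertibility holds exactly when paths can be found with at most two passing through any bus. In radial grids, the original criterion holds exactly when the Jacobian is invertible at almost all states for every choice of admittances.
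\end{abstract}

\section{Introduction}\label{sec:intro}
Distribution grids often have too few meters for their state to be found from one snapshot. The coupled power flow (CPF) problem of Bhela, Kekatos, and Veeramachaneni~\cite{BKV} therefore uses two snapshots, over which the non-metered injections do not change. The main result of that work \cite[Th.~1]{BKV} states that, in a radial grid, the CPF Jacobian is generically invertible if and only if the non-metered buses can be joined to metered buses by vertex-disjoint paths.

The proof in \cite{BKV} evaluates a block of the Jacobian at the flat voltage profile and reduces it through nested Schur complements. It relies on the invertibility of Laplacian submatrices, a factorization through the incidence matrix of the tree, and two applications of van der Woude's theorem on disjoint paths~\cite{Woude}. Its two key lemmas both assume the criterion, so that only sufficiency is argued.

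Path conditions for a single snapshot were derived earlier under the decoupled power flow model~\cite{Guo}. Closest to the present work is the sequel \cite{Probing}, which distributes the coupling equations over time slots and matches rows to columns within each slot. It covers meshed grids and many snapshots, but its conditions are only sufficient and pair non-metered buses with \emph{adjacent} metered ones. Converting longer disjoint paths into a matching is a classical device of Ingleton and Piff~\cite{IP}.

This work makes three contributions. First, Section~\ref{subsec:proof} proves sufficiency directly from the definition of generic rank. The proof combines the split of active and reactive coupling equations from \cite{BKV}, the matching viewpoint of \cite{Probing}, and the device of \cite{IP}, but it invokes no result from them. Second, Section~\ref{subsec:criteria} shows that necessity fails, so \cite[Th.~1]{BKV} cannot be proved as stated. Third, two corrected equivalences are established: one keeps the original notion of invertibility, and the other keeps the original criterion. The Appendix is needed only for these corrections.

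\emph{Notation}: Boldface letters stand for vectors and matrices, and calligraphic letters for sets. Complex conjugation is written $(\cdot)^*$. A prime marks a quantity at the second time instant.

\section{Problem Formulation}\label{sec:problem}
\subsection{Grid Model}
The grid is a connected graph on the buses $\mcN^+:=\{0\}\cup\mcN$, where $0$ is the substation and $\mcN:=\{1,\ldots,N\}$. Write $k\sim n$ if a line joins buses $k$ and $n$. An off-diagonal entry $Y_{nk}$ of the admittance matrix $\bY$ is non-zero exactly when $k\sim n$. The diagonal is unrestricted, so shunts are allowed.

The state $\bv$ lists the real and imaginary parts of the voltages $V_n=v_{r,n}+jv_{i,n}$. With $u_n:=|V_n|^2$, the injection at bus $n$ is
\begin{equation}\label{eq:s}
s_n=p_n+jq_n=Y_{nn}^*u_n+\sum_{k\sim n}Y_{nk}^*V_nV_k^*.
\end{equation}
For a grid with line admittances $y_{nk}=y_{kn}$ and no shunts, this becomes
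\begin{equation}\label{eq:noshunt}
s_n=\sum_{k\sim n}y_{nk}^*\left(u_n-V_nV_k^*\right).
\end{equation}

\subsection{Coupled Power Flow Equations}
The metered and non-metered buses form disjoint subsets $\mcM$ and $\mcO$ of $\mcN$. The CPF problem prescribes the values of the following functions of two states $(\bv,\bv')$:
\begin{subequations}\label{eq:cpf}
\begin{align}
&v_{i,0},~v_{i,0}'\label{eq:ref}\\
&u_n,~u_n' &&\forall n\in\{0\}\cup\mcM\label{eq:volt}\\
&p_n,~q_n,~p_n',~q_n' &&\forall n\in\mcN\setminus\mcO\label{eq:pq}\\
&p_n-p_n',~q_n-q_n' &&\forall n\in\mcO\label{eq:couple}
\end{align}
\end{subequations}
with those in \eqref{eq:ref} and \eqref{eq:couple} set to zero.\footnote{Reference \cite{BKV} writes the squares of the functions in \eqref{eq:ref}. This multiplies two rows of the Jacobian by non-zero polynomials and affects neither notion of invertibility in Section~\ref{subsec:notions}.} Let $\bJ$ be the Jacobian of \eqref{eq:cpf}. Its rows are named after these functions, and its columns after the state variables. The rows in \eqref{eq:pq}--\eqref{eq:couple} are called \emph{power rows}.

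Every bus owns four columns. It owns six rows if it is in $\mcM$, two if it is in $\mcO$, and four otherwise. Thus $\bJ$ is square exactly when $|\mcM|=|\mcO|$, which is assumed throughout, as in \cite{BKV}.

\section{Local Observability Analysis}\label{sec:analysis}
\subsection{Two Notions of Invertibility}\label{subsec:notions}
The entries of $\bJ$ are polynomials in $(\bv,\bv')$, and an entry is called non-zero if it is not the zero polynomial. Row $u_n$ is non-zero exactly in columns $v_{r,n}$ and $v_{i,n}$. By \eqref{eq:s}, rows $p_n$ and $q_n$ are non-zero exactly in the columns $v_{r,k}$ and $v_{i,k}$ with $k=n$ or $k\sim n$.

Following \cite{BKV}, matrix $\bJ$ is \emph{generically invertible} if it becomes invertible for some choice of real values for its non-zero entries. A \emph{transversal} assigns distinct rows to the columns so that every column meets its row in a non-zero entry. As is well known~\cite{Edmonds}, generic invertibility means that a transversal exists. Indeed, setting the entries of a transversal to one and all others to zero gives a permutation matrix, and without a transversal every term of the determinant vanishes.

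A stronger property is that $\bJ$ be \emph{invertible almost everywhere}, that is, for almost all $(\bv,\bv')\in\mathbb{R}^{4N+4}$ with $\bY$ fixed. Because $\det\bJ$ is a polynomial, this holds as soon as $\bJ$ is invertible at one pair of states.

\subsection{Graph-Theoretic Criteria}\label{subsec:criteria}
\begin{criterion}[\cite{BKV}]\label{cr:one}
There are vertex-disjoint paths within $\mcN$, one starting at each bus of $\mcO$, that all end in $\mcM$.
\end{criterion}

The first result is the sufficiency part of \cite[Th.~1]{BKV}, without the restriction to radial grids.

\begin{theorem}\label{th:suff}
Under Criterion~\ref{cr:one}, matrix $\bJ$ is generically invertible.
\end{theorem}

The converse fails under both notions of invertibility, as shown next. Here and in the Appendix, $d$ denotes the derivative along a vector in the null space of $\bJ$, so that $df=0$ for every function $f$ in \eqref{eq:cpf}.

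\begin{example}\label{ex:counter}
Consider the radial grid without shunts whose four lines have admittances
\[y_{01}=y_{23}=a:=1-j,\qquad y_{12}=y_{24}=b:=1-2j.\]
Note that $a$ and $b$ are linearly independent over $\mathbb{R}$. Let $\mcM=\{1,2\}$ and $\mcO=\{3,4\}$. Every path from $\mcO$ to $\mcM$ contains bus $2$, so Criterion~\ref{cr:one} fails. Take
\begin{align*}
&V_n=V_n'=1 &&\text{for } n=0,1,2\\
&V_n=\tfrac23,\quad V_n'=\tfrac13 &&\text{for } n=3,4.
\end{align*}
These states satisfy the coupling equations $s_3=s_3'$ and $s_4=s_4'$. We check that $\bJ$ has trivial null space there.

By \eqref{eq:ref}--\eqref{eq:volt}, $dV_0=0$, while $dV_1$ and $dV_2$ are imaginary. Then $ds_1=0$ reads $a^*dV_1+b^*(dV_1-dV_2)=0$, which gives $dV_1=dV_2=0$. The same holds for the primed state. For $n=3,4$, the equation $ds_n=ds_n'$ now reads
\[\tfrac43\real (dV_n)-dV_n=\tfrac23\real (dV_n')-dV_n'\]
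that is, $dV_n'=-dV_n^*$. Hence $ds_2=ds_2'=0$ becomes
\[a\,dV_3+b\,dV_4=0=a\,dV_3^*+b\,dV_4^*.\]
Adding and subtracting these equations shows that the real and imaginary parts of $dV_3$ and $dV_4$ vanish. Thus $\bJ$ is invertible at these states, and so both generically and almost everywhere.
\end{example}

Criterion~\ref{cr:one} is too strict because a bus has two state variables per time instant, and can therefore serve two paths.

\begin{criterion}\label{cr:two}
There are paths within $\mcN$, one starting at each bus of $\mcO$, that end at distinct buses of $\mcM$, with no bus lying on more than two of them.
\end{criterion}

\begin{theorem}\label{th:exact}
Matrix $\bJ$ is generically invertible if and only if Criterion~\ref{cr:two} holds.
\end{theorem}

In Example~\ref{ex:counter}, the paths $(3,2)$ and $(4,2,1)$ meet Criterion~\ref{cr:two}. Criterion~\ref{cr:one} is nevertheless exact for an operator who needs a guarantee on the actual Jacobian regardless of line parameters.

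\begin{theorem}\label{th:actual}
Suppose, as in \cite{BKV}, that the grid is radial and the substation has a single neighbor. Matrix $\bJ$ is invertible almost everywhere for every $\bY$ if and only if Criterion~\ref{cr:one} holds.
\end{theorem}

\subsection{Invertibility of the CPF Jacobian}\label{subsec:proof}
\begin{IEEEproof}[Proof of Theorem~\ref{th:suff}]
For $n\in\mcN\setminus\mcM$, let $\sigma(n)$ be the bus following $n$ on its path, or $n$ itself if $n$ lies on no path. The paths are disjoint and every bus of $\mcO$ starts one, so $\sigma$ is one-to-one with values in $\mcN\setminus\mcO$. Assign rows to columns as follows:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Columns & Buses & Respective rows\\
\hline
$v_{r,n},~v_{r,n}'$ & $n\in\{0\}\cup\mcM$ & $u_n,~u_n'$\\
$v_{r,n},~v_{r,n}'$ & $n\in\mcN\setminus\mcM$ & $q_{\sigma(n)},~p_{\sigma(n)}'$\\
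$v_{i,n},~v_{i,n}'$ & $n=0$ & $v_{i,0},~v_{i,0}'$\\
$v_{i,n},~v_{i,n}'$ & $n\in\mcN\setminus\mcO$ & $p_n,~q_n'$\\
$v_{i,n},~v_{i,n}'$ & $n\in\mcO$ & $p_n-p_n',~q_n-q_n'$\\
\hline
\end{tabular}
\end{center}
No row is used twice. Every selected entry is non-zero, since $\sigma(n)$ is equal or adjacent to $n$. This is a transversal.
\end{IEEEproof}

\begin{remark}
The proof does not use $|\mcM|=|\mcO|$. With more metered buses, it shows that $\bJ$ has full generic column rank.
\end{remark}

Theorem~\ref{th:actual} follows from the next two lemmas. They are proved in the Appendix, along with Theorem~\ref{th:exact}.

\begin{lemma}[Sufficiency]\label{le:suff}
If a radial grid meets Criterion~\ref{cr:one}, then $\bJ$ is invertible almost everywhere for every $\bY$.
\end{lemma}

\begin{lemma}[Necessity]\label{le:nec}
In the setting of Theorem~\ref{th:actual}, suppose there are no shunts and all lines have the same resistance-to-reactance ratio. If Criterion~\ref{cr:one} fails, then $\det\bJ\equiv0$.
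\end{lemma}

\section{Conclusions}
The sufficiency of the disjoint-path criterion was reduced to one explicit transversal of the CPF Jacobian, and its necessity was refuted. Allowing two paths per bus characterizes generic invertibility, while the original criterion characterizes invertibility almost everywhere for all admittances in radial grids. The latter question for meshed grids has not been treated here.

\appendix
\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Assume Criterion~\ref{cr:two}, and assign the substation columns as in Theorem~\ref{th:suff}. Give the rows $p_n-p_n'$ to the first time instant and the rows $q_n-q_n'$ to the second. At either instant, each bus of $\mcN$ then has two columns and two power rows, provided one dummy row is added at each bus of $\mcO$. Let every path reserve its own column and its own power row at each of its buses, taking the dummy row at its first bus. Along each path, assign to the reserved column the row reserved at the next bus; the last column receives the row \eqref{eq:volt} of its own bus. Every bus has equally many unreserved columns and power rows, and these are paired arbitrarily. No dummy row is used, so this is a transversal.

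Conversely, take a transversal. The rows \eqref{eq:ref}--\eqref{eq:volt} use all substation columns and two columns at each bus of $\mcM$. For every other column, draw an arc from its bus to the bus of its power row; loops and parallel arcs are allowed. Each arc is a loop or follows a line within $\mcN$. All in- and out-degrees on $\mcN$ equal four, except that in-degrees are two on $\mcO$ and out-degrees are two on $\mcM$. Half a unit on each arc is therefore a flow with unit supplies on $\mcO$, unit demands on $\mcM$, and two units through each bus. A feasible flow problem with integer supplies, demands, and node capacities has an integral solution, which splits into paths and cycles~\cite{FF}. These paths meet Criterion~\ref{cr:two}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:suff}]
We use induction on $N$, allowing $\mcM$ and $\mcO$ to overlap. A bus in both sets owns the rows \eqref{eq:volt} and \eqref{eq:couple}, and forms a path by itself. The case $N=0$ is clear.

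Let $n\neq0$ be a leaf with parent $k$. As in \cite{Jabr}, introduce $w:=V_nV_k^*$, so that $|w|^2=u_nu_k$. Delete bus $n$ along with its row and column of $\bY$, and mark quantities of the smaller grid by tildes. Then
\begin{equation}\label{eq:leaf}
s_n=Y_{nn}^*u_n+Y_{nk}^*w,\qquad s_k=\tilde{s}_k+Y_{kn}^*w^*
\end{equation}
and the other injections are unchanged. If $n$ is in exactly one of $\mcM$ and $\mcO$, then $k$ is on its path and not in that set; put $k$ in the set in place of $n$. In every case, the smaller grid meets Criterion~\ref{cr:one}. By induction, fix its states so that $\tilde{\bJ}$ is invertible and $V_kV_k'\neq0$.

It suffices to choose $V_n$ and $V_n'$ so that every null vector of $\bJ$ has two properties: (i) it restricts to a null vector of $\tilde{\bJ}$; and (ii) $dw=dw'=0$. Indeed, by (i) the vector vanishes outside bus $n$. Then $dw=V_k^*dV_n$, so (ii) gives $dV_n=0$, and likewise $dV_n'=0$. There are four cases, all using \eqref{eq:leaf}.

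\emph{Case $n\notin\mcM\cup\mcO$.} Take $V_n=V_n'=0$, so that $du_n=du_n'=0$. Then $ds_n=ds_n'=0$ gives (ii), and (i) follows.

\emph{Case $n\in\mcM\setminus\mcO$.} Take $V_n=V_n'=1$. The six rows of bus $n$ give (ii). Differentiating $|w|^2=u_nu_k$ yields $du_k=0$, and likewise $du_k'=0$. Hence (i) holds.

\emph{Case $n\in\mcO\setminus\mcM$.} Take $V_n=V_n'=0$. Then $ds_n=ds_n'$ gives $dw=dw'$. Together with $ds_k=ds_k'=0$, this yields $d\tilde{s}_k=d\tilde{s}_k'$, and hence (i). The restriction is therefore zero, and $ds_k=ds_k'=0$ gives (ii).

\emph{Case $n\in\mcM\cap\mcO$.} Take $V_n=\epsilon V_k$ and $V_n'=j\epsilon V_k'$ for real $\epsilon$. After division by $2\epsilon$, rows $u_n$ and $u_n'$ read
\[\real(V_k^*dV_n)=0,\qquad \imag\big((V_k')^*dV_n'\big)=0.\]
Consider the rescaled matrix at $\epsilon=0$. These two rows give $\real (dw)=\imag (dw')=0$, and $ds_n=ds_n'$ gives $dw=dw'$. Thus (ii) holds and (i) follows, so this matrix is invertible. By continuity, $\bJ$ is invertible for small $\epsilon\neq0$.
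\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:nec}]
Place an $\mcM$-token on each bus of $\mcM$ and an $\mcO$-token on each bus of $\mcO$. Delete leaves other than the substation one at a time. A single token on the deleted leaf moves to its parent, while two unlike tokens on it cancel. Stop as soon as some bus holds two like tokens.

Suppose this never happens. Since $|\mcM|=|\mcO|$ and the substation has one neighbor, all tokens cancel within $\mcN$. All tokens that visit a bus are on it when it is deleted. The trails of the canceling pairs are therefore disjoint paths, and Criterion~\ref{cr:one} holds, contrary to the hypothesis.

So the process stops at some bus $k\in\mcN$. Each of the two like tokens either started at $k$, or came from the subtree of a child of $k$ in which its kind outnumbers the other by one. Let $\mcU$ be the union of these one or two subtrees. Set $\mcT:=\mcU\cup\{k\}$ and $\mcR:=\mcN^+\setminus\mcT$.

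\emph{Two $\mcM$-tokens.} Here $|\mcM\cap\mcT|-|\mcO\cap\mcU|=2$. Take the rows owned by $\mcU$, together with $u_k$ and $u_k'$ if $k\in\mcM$. These $4|\mcU|+4$ rows involve only the $4|\mcU|+4$ columns of $\mcT$. Their functions do not change when all $V_n$ with $n\in\mcT$ are rotated by a common angle. The square submatrix thus has the null vector $dV_n=jV_n$, $dV_n'=0$. The rows are dependent whenever $V_k\neq0$, and so $\det\bJ\equiv0$.

\emph{Two $\mcO$-tokens.} Here $|\mcO\cap\mcT|-|\mcM\cap\mcU|=2$, or equivalently $|\mcM\setminus\mcU|-|\mcO\cap\mcR|=2$. Take the rows owned by $\mcR$, together with $u_k$ and $u_k'$ if $k\in\mcM$. These $4|\mcR|+4$ rows involve only the $4|\mcR|+4$ columns of $\mcR\cup\{k\}$. By hypothesis, all line admittances are real multiples of some $c\neq0$. Define
\[f:=\imag\Big(c\sum_{n\in\mcT}(s_n-s_n')\Big).\]
By \eqref{eq:noshunt}, a line $(n,m)$ inside $\mcT$ contributes the real number $c\,y_{nm}^*|V_n-V_m|^2$ to $c\sum_{\ell\in\mcT}s_\ell$, and likewise for the primed state. Hence $f$ too depends only on the voltages of $\mcR\cup\{k\}$. Its gradient is a non-trivial combination of the power rows of $\mcT$, none of which was taken above. An invertible $\bJ$ would thus provide $4|\mcR|+5$ independent vectors supported on $4|\mcR|+4$ columns, which is impossible.
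\end{IEEEproof}

\end{document}
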